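\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\def\T{\mathbb T}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cR{\mathcal R}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cN{\mathcal N}
\def\cH{\mathcal H^{d-1}}
\def\CT{C_{\mathcal T}}
\def\e{\epsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{How Much Discounting Does PhiBE-Q-Learning Need?\\ A Sharp Threshold for Product Features on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PhiBE-Q-learning \citep{zhu26} is known to converge when the discount rate $\beta$ exceeds a constant that depends on the features. We determine how far this condition can be weakened for the population iteration with known dynamics, using either a softmax or the hard maximum in weak form. We consider drift-controlled Brownian motion on the $d$-torus with a finite set of at least two actions. Each action has a copy of the same $n$-dimensional space of $C^2$ features, which contains the constants. The drift is bounded by $B$, and the gradient of the log data density by $\ell\le1$.

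The known condition requires $\beta\gtrsim n^{2/d}$ for large $n$. We show that the best threshold achievable uniformly over this class is of order $(B+\ell)n^{1/d}$. Below it, \emph{every} such feature space has a smooth problem with multiple Galerkin solutions. Above it, cubic splines converge globally. For Fourier features on the circle, the known condition is sharp in order: on one fixed problem with nearly uniform data, at high even degree and with steps in the usual range, almost every initialization leads to a policy asymptotically no better than a coin flip.
\end{abstract}

\section{Introduction}

When observations become frequent, the usual action-value function depends less and less on the action \citep{baird93,tallec19,jia23}. \citet{zhu26} avoids this with the closed equation $\beta Q=r+\mathcal L(\max_aQ)$, where $\mathcal L$ is the generator of the controlled diffusion. PhiBE-Q-learning solves a Galerkin projection of this equation, with weights given by the off-policy data. The Galerkin solution is proved to be unique and globally attracting when $\beta$ exceeds a constant $\CT$.

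The discount rate belongs to the control problem, whereas $\CT$ grows with the number of features. The guarantee is therefore lost as the approximation is refined. One might blame the proof, which makes no use of the dissipation supplied by the noise, or hope that better features would remove the restriction. This leads to our question: how small a discount rate can PhiBE-Q-learning tolerate when its $n$ state features are chosen as well as possible?

We answer it in two steps. The first is a lower bound. The algorithm differentiates $\max_aQ$, and a first-order perturbation of that function jumps across the surface where the greedy action changes. The diffusion damps the component of $Q$ common to all actions, but the jump also feeds back into their differences. We show that every feature space has a switching surface on which this feedback has strength of order at least $n^{1/d}$. The second step shows that for splines the feedback is never stronger than this.

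\textbf{Contributions}. All results concern the population iteration on the torus, with constant isotropic noise, finitely many actions, and one block of $C^2$ features per action, including the constant. Here $B$ bounds the drift and $\ell\le1$ bounds the gradient of the log data density.
\begin{itemize}
\item For every feature space of dimension $n\ge2$ and every $\beta<c(B+\ell)n^{1/d}$, some smooth problem has at least two Galerkin solutions (Theorem~\ref{thm:lower}).
\item With cubic splines and $\beta>C(B+\ell)n^{1/d}$, the iteration with small steps converges globally on every problem (Theorem~\ref{thm:upper}). The condition $\beta>\CT$ allows at most order $\beta^{d/2}$ features when $\beta$ is large. For fixed $B$ and $\ell$, this can thus be raised to order $\beta^d$, and no further.
\item For Fourier features on the circle, $\beta\gtrsim\CT$ is necessary at all high even degrees on a single analytic problem. We also describe the resulting failure for almost every initialization (Theorem~\ref{thm:fourier}). Ordinary Q-learning solves this problem with the same data and features.
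\end{itemize}

\subsection{Related work}

\subsubsection{Continuous-time RL}
The closest work is \citet{zhu26}, whose guarantee is recalled in Section~\ref{sec:known}. \citet{yao26} use the same $Q$-function in policy iteration and prove a local finite-sample guarantee under smoothness assumptions. \citet{mou26} uses ellipticity to obtain oracle inequalities for a different algorithm, with separate value and advantage classes. Our lower bounds do not apply to that algorithm. We know of no published lower bound on the discount rate for PhiBE-Q-learning, and no published sufficient condition of order $n^{1/d}$.

\subsubsection{Counterexamples in discrete-time RL}
Off-policy divergence with linear features is classical \citep{baird95,tvr97}. \citet{mehta26} give projected Bellman equations with no solution or several, including a realizable example under optimistic training. \citet{lee26} give examples separating Q-learning from projected value iteration. In these examples, the features are designed together with the problem. In Theorem~\ref{thm:lower} the learner chooses the features first, and the resulting threshold has a matching upper bound.

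\subsubsection{Level sets and Galerkin methods}
Lemma~\ref{lem:level} is inspired by the Gromov--Guth bound of order $n^{1/d}$ for the largest zero set in an $n$-dimensional function space \citep{guth09,gromov17}. Their bisection argument may return a function that vanishes on an open set. We need a transversal level set, so we prove a weighted statement by a different argument. The spline analysis uses the superapproximation idea of \citet{ns74}.

\subsection{Notation and Organization}
\paragraph{Notation.} Let $\T^d=\R^d/\mathbb Z^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Lebesgue $L^2$ inner product and norm, and $\cH$ for Hausdorff measure. Actions appear as subscripts, and $\|Q\|^2=\sum_a\|Q_a\|^2$. Positive constants $c,C$ depend only on $d$ and the number of actions, and may change between lines.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} determines the critical discount rate, and Section~\ref{sec:fourier} treats the Fourier example. The remaining proofs are in the appendices.

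\section{Preliminary}\label{sec:prelim}

\subsection{Stochastic optimal control}
There are $K\ge2$ actions. Under action $a$, the state is a diffusion on $\T^d$ with generator
\[
\mathcal L_a=\Delta+b_a\cdot\nabla ,
\]
and earns reward at rate $r_a(s)$, discounted at rate $\beta>0$. The data have state--action density $\mu_a(s)>0$.

\begin{definition}[Problem class]
Fix $B\ge0$ and $0\le\ell\le1$ with $B+\ell>0$. The class $\mathcal C(B,\ell)$ consists of all $C^\infty$ triples $(b,r,\mu)$ with $|b_a|\le B$ and $|\nabla\log\mu_a|\le\ell$ for every $a$.
\end{definition}

For a fixed temperature $\tau\ge0$, put
\[
V_Q=\max_aQ_a\quad(\tau=0),\qquad V_Q=\tau\log\sum_ae^{Q_a/\tau}\quad(\tau>0).
\]
The optimal function $Q^*$ solves $\beta Q^*_a=r_a+\mathcal L_aV_{Q^*}$.

\subsection{PhiBE-Q-learning}
A \emph{feature space} is a finite-dimensional space $S\subset C^2(\T^d)$ that contains the constants. We write $n=\dim S$ and seek $Q\in S^K$. Let $\Pi_a$ be the $L^2(\mu_a)$ projection onto $S$. For $W\in L^1$, define $A_aW\in S$ by
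\begin{equation}\label{eq:weak}
\int\mu_a\phi\,A_aW=\int W\big[\Delta(\mu_a\phi)-\nabla\cdot(b_a\mu_a\phi)\big],\qquad\phi\in S.
\end{equation}
For $W\in C^2$ this is $\Pi_a\mathcal L_aW$. If $W$ has bounded variation, the right side equals $\int[b_a\mu_a\phi-\nabla(\mu_a\phi)]\cdot\nabla W$, with $\nabla W$ read as a measure. Let $A_0$ be the same operator for zero drift and constant density. Its restriction to $S$ is symmetric and negative semidefinite.

The population iteration of \citet{zhu26} is
\begin{equation}\label{eq:iter}
Q^{k+1}=Q^k+\alpha_k\cR(Q^k),\qquad \cR(Q)_a=\Pi_ar_a+A_aV_Q-\beta Q_a .
\end{equation}
Zeros of $\cR$ are \emph{Galerkin solutions}. We call one \emph{linearly unstable} if $\cR$ is differentiable there and its derivative has an eigenvalue with positive real part.

With unknown dynamics, PhiBE replaces the drift and covariance by the first two moments of an increment (measured in $\R^d$), divided by the sampling interval $\Delta t$. For $b=0$ these are exact. Our zero-drift examples therefore also apply to that iteration, for every $\Delta t$.

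We will use the coordinates $M=Q_1$ and $D_a=Q_a-Q_1$, in which $V_Q=M+V_D$. Then
\begin{equation}\label{eq:split}
\cR(Q)=\cG(\cF(Q)-Q),\qquad \cG(M,D)=\big((\beta-A_0)M,\ \beta D\big),
\end{equation}
where
\begin{equation}\label{eq:F}
\begin{aligned}
\cF(Q)_M&=(\beta-A_0)^{-1}\big[\Pi_1r_1+A_0V_D+(A_1-A_0)V_Q\big],\\
\cF(Q)_{D_a}&=\beta^{-1}\big[\Pi_ar_a-\Pi_1r_1+(A_a-A_1)V_Q\big].
\end{aligned}
\end{equation}

\subsection{The existing guarantee}\label{sec:known}
Let $C_{\max}$ be the Lipschitz constant of $Q\mapsto V_Q$ on $S^K$ in $L^2(\mu)$. Let $C_{\mathcal L^*}$ be the norm on $S^K$ of the $L^2(\mu)$ adjoint of $\mathcal L$. \citet{zhu26} proves that if
\begin{equation}\label{eq:zhu}
\beta>\CT:=C_{\max}C_{\mathcal L^*},
\end{equation}
then the Galerkin solution is unique, and \eqref{eq:iter} converges to it for constant steps $0<\alpha<2/(\beta+\CT)$.

That theorem is stated for $\tau=0$ and $V_Q\in C^2$. With finitely many actions the hard maximum is only Lipschitz, which is why we use \eqref{eq:weak}. The proof needs only \eqref{eq:weak} and the two constants, so it applies here for every $\tau\ge0$. For $\tau>0$ the weak and strong forms agree.

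\begin{proposition}\label{prop:weyl}
For every feature space with $n\ge2$ and every problem in $\mathcal C(B,\ell)$,
\[
\CT\ge cn^{2/d}-\tfrac12(B+\ell)^2 .
\]
\end{proposition}
\begin{proof}
Adding a constant to $Q$ shows that $C_{\max}\ge1$. For $\phi\in S$,
\begin{align*}
C_{\mathcal L^*}\int\mu_1\phi^2\ge-\int\mu_1\phi\,\mathcal L_1\phi
&=\int\mu_1|\nabla\phi|^2-\int\mu_1\phi\,(b_1-\nabla\log\mu_1)\cdot\nabla\phi\\
&\ge\frac12\int\mu_1|\nabla\phi|^2-\frac{(B+\ell)^2}2\int\mu_1\phi^2 .
\end{align*}
By the min--max principle for $-\Delta$, some nonzero $\phi\in S$ has $\|\nabla\phi\|^2\ge cn^{2/d}\|\phi\|^2$. Finally, $\max\mu_1\le C\min\mu_1$ because $\ell\le1$.
\end{proof}

\section{The Critical Discount Rate}\label{sec:main}

\begin{definition}[Critical discount rate]
For a feature space $S$, let $\beta_c(S)$ be the infimum of all $\beta_0\ge0$ with the following property. For every $\beta>\beta_0$ and every problem in $\mathcal C(B,\ell)$, there is exactly one Galerkin solution, and \eqref{eq:iter} with some constant step converges to it from every initialization.
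\end{definition}

\subsection{A lower bound for every feature space}

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c_d>0$, depending only on $d$, with the following property. Let $S$ be any feature space of dimension $n\ge2$, let $\tau\ge0$, and suppose that
\[
0<\beta<c_d(B+\ell)n^{1/d}.
\]
Then some problem in $\mathcal C(B,\ell)$ has at least two Galerkin solutions, one of which is linearly unstable. If $\tau>0$ and $S\subset C^\infty$, the problem can be chosen so that $Q^*\in S^K$ and $Q^*$ is this unstable solution.
\end{theorem}

We make three comments. First, since the equation has two solutions, no step-size rule or preconditioner applied to $\cR$ gives global convergence to a single one. In the realizable case, the conclusion of \citet{zhu26} that the Galerkin solution equals $Q^*$ also fails.

Second, either source of action dependence suffices. For $\ell=0$ the data in our example are exactly uniform. For $B=0$ the state is an uncontrolled Brownian motion, and the data density can be arbitrarily close to uniform in the supremum norm.

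Third, the problem depends on $S$, $\beta$ and $\tau$. Its coefficients vary in a thin layer, and we give no lower bound on the distance between the two solutions. For specific features, Proposition~\ref{prop:spline} and Theorem~\ref{thm:fourier} give failures with large errors and failures with fixed coefficients.

The proof rests on a geometric fact.

\begin{lemma}[A large level set]\label{lem:level}
For every feature space with $n\ge2$, there are $f,u\in S$ such that
\[
\int_{\{f=t\}}u^2\,d\cH>c_dn^{1/d}\|u\|^2
\]
for all $t$ in a set of positive measure.
\end{lemma}
\begin{proof}
Suppose that $\int_{\{f=t\}}u^2d\cH\le\Lambda\|u\|^2$ for all $f,u\in S$ and almost every $t$. It suffices to show that $\Lambda\ge cn^{1/d}$. Constants in this proof depend only on $d$.

The choices $u=1$ and $u=f$ give $\cH(\{f=t\})\le\Lambda\min\{1,\|f\|^2/t^2\}$. Put $p=2-1/d$ and $F=\sgn(f)|f|^p$. By the coarea formula,
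\[
\int|\nabla F|=\int_\R p|t|^{p-1}\cH(\{f=t\})\,dt\le4d\Lambda\|f\|^p .
\]
Let $E_k$ denote averaging over dyadic cubes of side $2^{-k}$. We have $|f(s)-f(s')|^p\le2|F(s)-F(s')|$. Jensen's inequality and the $L^1$ Poincar\'e inequality on each cube therefore give
\begin{equation}\label{eq:dyadic}
\|(E_{k+1}-E_k)f\|_{L^p}^p\le\|f-E_kf\|_{L^p}^p\le C2^{-k}\Lambda\|f\|^p .
\end{equation}

Take an orthonormal basis $\phi_1,\dots,\phi_n$ of $S$, and set
\[
v_k=\Big(\sum_j\big((E_{k+1}-E_k)\phi_j\big)^2\Big)^{1/2}.
\]
Bessel's inequality gives $v_k^2\le2^{(k+1)d}$ pointwise. Apply \eqref{eq:dyadic} to $f=\sum_jX_j\phi_j$, with independent standard Gaussians $X_j$, and take expectations. Since $\E\|f\|^p\le n^{p/2}$, we obtain $\int v_k^p\le C2^{-k}\Lambda n^{p/2}$. Hence
\[
\int v_k^2\le\|v_k\|_\infty^{1/d}\int v_k^p\le C2^{-k/2}\Lambda n^{1-1/(2d)} .
\]
Let $k_0\ge0$ be the largest integer with $2^{k_0d}\le n/2$. The projection $E_{k_0}$ has rank $2^{k_0d}$, and martingale differences are orthogonal. Thus
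\[
n=\sum_j\|E_{k_0}\phi_j\|^2+\sum_{k\ge k_0}\int v_k^2\le\frac n2+C\Lambda n^{1-1/d}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the switching surface.}
Take $f,u$ from Lemma~\ref{lem:level}. By the coarea formulas \citep{eg92}, the following hold for almost every $t$: the set $\{f>t\}$ has finite perimeter, the set $\{f=t\}$ has finite $\cH$ measure, and $\nabla f\ne0$ at $\cH$-almost every point of $\{f=t\}$. Choose such a level satisfying the lemma, and replace $f$ by $f-t\in S$. Write
\[
\Gamma=\{f=0\},\qquad\chi=1_{\{f>0\}},\qquad O=\{\nabla f\ne0\},\qquad\nu=\nabla f/|\nabla f| .
\]
In the open set $O$, we have $\nabla\chi=\nu\,\cH|_\Gamma$.

For $\omega\in C_c^\infty(O)$ with $0\le\omega<1$, define a positive semidefinite operator on $S$ by
\[
\langle T_\omega v,\phi\rangle=(B+\ell)\int_\Gamma\omega v\phi\,d\cH .
\]
By the lemma and monotone convergence, we can choose $\omega$ so that the top eigenvalue exceeds $\beta$.

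We may also make this eigenvalue simple. Choose $s_0\in\Gamma\cap O$ at which some top eigenvector is nonzero. Take a bump $\omega'\ge0$ concentrated near $s_0$, with $\int_\Gamma\omega'd\cH=1$. On the top eigenspace, the quadratic form of $T_{\omega'}$ is close to the rank-one form $(B+\ell)v(s_0)^2$, so its top eigenvalue is simple. By first-order perturbation theory, the same holds for $T_{\omega+\delta\omega'}$ when $\delta>0$ is small. After scaling the weight down, we may assume that exactly one eigenvalue of $T_\omega$ exceeds $\beta$ and all others are below $\beta$.

\emph{Step 2: the drift and the data.}
Fix $\zeta\in C_c^\infty(\R)$ with $\zeta'(0)=1$ and $|\zeta'|\le1$. Let $\psi_\eta$ be a smooth function within $\eta$, in $C^1$, of $\eta\,\omega|\nabla f|^{-1}\zeta(f/\eta)$. Then $\nabla\psi_\eta=\omega\zeta'(f/\eta)\nu+O(\eta)$. Consequently $|\nabla\psi_\eta|\le1$ for small $\eta$, and as $\eta\to0$,
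\[
\psi_\eta\to0\ \text{uniformly},\qquad\nabla\psi_\eta\to\omega\nu1_\Gamma\ \text{at every point}.
\]
Give action $2$ the drift $B\nabla\psi_\eta$ and the weight $w=e^{-\ell\psi_\eta}$. Give all other actions drift $0$ and weight $1$, and normalize the weights to obtain $\mu$. These coefficients satisfy the bounds of $\mathcal C(B,\ell)$. We have $A_a=A_0$ for $a\ne2$, and
\[
\int w\phi\,A_2W=\int w\big[(B+\ell)\phi\nabla\psi_\eta-\nabla\phi\big]\cdot\nabla W .
\]
For $W=m+\chi v$ with $m,v\in S$, the singular part of $\nabla W$ is $v\nabla\chi$. Dominated convergence gives
\begin{equation}\label{eq:jump}
(A_2-A_0)(m+\chi v)\longrightarrow T_\omega v .
\end{equation}
Since $\nabla\psi_\eta\to0$ in $L^1$, there are also numbers $\e_\eta\to0$ such that
\begin{equation}\label{eq:small}
\|(A_2-A_0)W\|\le\e_\eta\|\nabla W\|_\infty\qquad\text{for all Lipschitz }W.
\end{equation}

\emph{Step 3: an unstable solution.}
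Let $\bar Q=R\,(0,f,-1,\dots,-1)$ with $R>0$. Its maximizing action is unique almost everywhere. For $\tau=0$, the map $Q\mapsto V_Q\in L^1$ is therefore differentiable at $\bar Q$, with derivative $(M,D)\mapsto M+\chi D_2$. By \eqref{eq:jump}, as $\eta\to0$ the operator $\cR'(\bar Q)+\beta$ tends to
\[
(M,D_2,\dots,D_K)\longmapsto\big(A_0(M+\chi D_2),\ T_\omega D_2,\ 0,\dots,0\big).
\]
This operator is block triangular, with one eigenvalue above $\beta$ and all others below. Hence, for small $\eta$,
\begin{equation}\label{eq:det}
\det(-\cR'(\bar Q))<0 .
\end{equation}
For $\tau>0$, the softmax weights at $\bar Q$ converge in $L^1$ to $(1-\chi,\chi,0,\dots,0)$ as $R\to\infty$. Thus \eqref{eq:det} holds if we first fix a small $\eta$ and then take $R$ large. In either case, $\cR'(\bar Q)$ has a positive eigenvalue.

By density, $\Pi_a$ maps $C^\infty$ onto $S$. We can therefore choose smooth rewards with $\Pi_ar_a=\beta\bar Q_a-A_aV_{\bar Q}$, so that $\cR(\bar Q)=0$. When $\tau>0$ and $S\subset C^\infty$, choose $r_a=\beta\bar Q_a-\mathcal L_aV_{\bar Q}$, which gives $\bar Q=Q^*$.

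\emph{Step 4: a second solution.}
Suppose that $Q=t\cF(Q)$ for some $t\in[0,1]$. Combining \eqref{eq:F}, \eqref{eq:small} and $\|\nabla V_Q\|_\infty\le\max_a\|\nabla Q_a\|_\infty$, we get
\[
\|M\|\le C'+C''\|D\|,\qquad\|D\|\le C'+C''\e_\eta(\|M\|+\|D\|).
\]
Here $C'$ may depend on the problem, but $C''$ depends only on $S$, $K$ and $\beta$. If $\eta$ was chosen small enough, all such $Q$ lie in a bounded set.

By homotopy invariance, $I-\cF$ has Brouwer degree $1$ on a large ball \citep{deimling85}. By \eqref{eq:split}, \eqref{eq:det} and $\det\cG>0$, the point $\bar Q$ is an isolated zero of $I-\cF$ of index $-1$. There must be another zero.
\end{proof}

\subsection{Splines attain the lower bound}

Let $h=1/m$ for an integer $m\ge4$. Let $S_h$ be the space of periodic $C^2$ tensor-product cubic splines on the uniform grid of spacing $h$. Its dimension is $n=h^{-d}$.

\begin{theorem}[Upper bound]\label{thm:upper}
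There is $C=C(d,K)$ with the following property. Let $S=S_h$, $\tau\ge0$ and
\[
\beta>C(B+\ell)n^{1/d}.
\]
Then every problem in $\mathcal C(B,\ell)$ has a unique Galerkin solution $\widehat Q$, and
\begin{equation}\label{eq:accuracy}
\|\widehat Q-\bar Q\|\le\frac C\beta\|\cR(\bar Q)\|\qquad\text{for all }\bar Q\in S_h^K .
\end{equation}
For every constant step $0<\alpha\le(\beta+Ch^{-2})^{-1}$ and every $Q^0$,
\[
\|Q^k-\widehat Q\|^2\le C\Big(1+\frac1{\beta h^2}\Big)\Big(1-\frac{3\alpha\beta}4\Big)^k\|Q^0-\widehat Q\|^2 .
\]
\end{theorem}

Taking $\bar Q$ to be the projection of $Q^*$ in \eqref{eq:accuracy} gives an accuracy bound of the same form as that of \citet{zhu26}, with $C/\beta$ in place of $1/(\beta-\CT)$. The constants do not depend on the temperature or on derivatives of the drift. Taking $m=\max\{4,\lceil n^{1/d}\rceil\}$ and combining the two theorems answers our question.

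\begin{corollary}\label{cor:main}
For the class $\mathcal C(B,\ell)$, every $\tau\ge0$ and every $n\ge2$,
\[
c(B+\ell)n^{1/d}\le\inf_{S:\ \dim S\ge n}\beta_c(S)\le C(B+\ell)n^{1/d}.
\]
\end{corollary}

The proof of Theorem~\ref{thm:upper} uses two estimates, proved in Appendix~\ref{app:spline}. The first says that the action-dependent part of the equation costs only one power of $h^{-1}$.

\begin{lemma}\label{lem:spline}
Let $S=S_h$, $\tau\ge0$ and $\beta>0$, and take any problem in $\mathcal C(B,\ell)$. For all $Q,Q'\in S_h^K$ and $W\in L^2$,
\begin{align}
\|(A_a-A_0)(V_Q-V_{Q'})\|&\le C(B+\ell)h^{-1}\|Q-Q'\|,\label{eq:onepower}\\
\|(\beta-A_0)^{-1}A_0W\|&\le C_1\|W\|,\label{eq:ritz}
\end{align}
where $C_1\ge1$ depends only on $d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the Hilbert norm $|Q|_*^2=\|M\|^2+16C_1^2\|D\|^2$. It is equivalent to $\|Q\|$, with constants depending only on $d$ and $K$. Since $\|V_D-V_{D'}\|\le\|D-D'\|$, Lemma~\ref{lem:spline} and \eqref{eq:F} give
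\[
|\cF(Q)-\cF(Q')|_*\le C_1\|D-D'\|+\frac{C(B+\ell)}{\beta h}|Q-Q'|_*\le\frac12|Q-Q'|_* ,
\]
provided the constant in the hypothesis is large enough. Thus $\cF$ has a unique fixed point $\widehat Q$.

The operator $\cG$ is self-adjoint for this norm. By the inverse inequality for splines, its spectrum lies in $[\beta,\beta+Ch^{-2}]$. Hence
\[
|\bar Q-\widehat Q|_*\le2|\cF(\bar Q)-\bar Q|_*\le2\beta^{-1}|\cR(\bar Q)|_* ,
\]
which proves \eqref{eq:accuracy}.

Put $x_k=Q^k-\widehat Q$ and $y_k=\cF(Q^k)-\widehat Q$. Then $x_{k+1}=(I-\alpha\cG)x_k+\alpha\cG y_k$, with $0\preceq\alpha\cG\preceq I$. Let $\mathcal E_k=\langle\cG^{-1}x_k,x_k\rangle_*$. Convexity of the square in each eigendirection of $\cG$ yields
\[
\mathcal E_{k+1}\le\mathcal E_k-\alpha|x_k|_*^2+\alpha|y_k|_*^2\le\mathcal E_k-\tfrac34\alpha|x_k|_*^2 .
\]
The rate follows from $\beta\mathcal E_k\le|x_k|_*^2\le(\beta+Ch^{-2})\mathcal E_k$.
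\end{proof}

Below the threshold, splines fail even without a thin layer. The following statement is proved in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:spline}
There is an absolute constant $c>0$ with the following property. Let $S=S_h$, $\tau=0$ and $\beta<cB/h$, and let the data be uniform.
\begin{enumerate}
\item If $m$ is even, there is a problem in $\mathcal C(B,0)$ with $Q^*=0$ on which $\|Q^k\|\to\infty$ from initializations arbitrarily near $Q^*$. This holds for all positive steps with $\sum_k\alpha_k=\infty$.
\item If $3$ divides $m$ and $Bh\le c$, there is a problem in $\mathcal C(B,0)$ with drifts constant in the state that has a linearly unstable Galerkin solution.
\end{enumerate}
\end{proposition}

\section{An Example with Fourier Features}\label{sec:fourier}

The improvement in Theorem~\ref{thm:upper} does not extend to Fourier features, a common choice in RL \citep{konidaris11}. Let $d=1$, write $x=2\pi s$, and label two actions by $\pm$. For $0<\e\le1/8$, set
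\begin{equation}\label{eq:example}
b_\pm=0,\qquad r_\pm=\pm\cos x,\qquad\mu_\pm=\tfrac12(1\mp\e\cos x).
\end{equation}
This problem lies in $\mathcal C(0,8\e)$. States are sampled from their stationary law, and the behavior policy slightly prefers the worse action. Let $S$ consist of the trigonometric polynomials of degree at most $N$. Then $\CT\le CN^2$ by Bernstein's inequality.

The optimal action is $\sgn\cos x$. From a uniform initial state, its value is $J^*=2/(\pi\beta)$, while a fair coin flip has value $0$. Let $J_k$ be the value of the greedy policy of $Q^k$, and let $\mathrm{err}_k$ be the fraction of states where this policy is suboptimal.

\begin{theorem}[Failure under refinement]\label{thm:fourier}
There are absolute constants $c,C,N_0>0$ such that the following holds for \eqref{eq:example}. Let $N\ge N_0$ be even, and suppose that $\beta\le c\e N^2$ and $0\le\beta\tau\le1$. Then there are at least three Galerkin solutions. Moreover, fix any steps with
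\[
0<\alpha_k\le\frac2{\beta+4\pi^2N^2},\qquad\sum_k\alpha_k=\infty .
\]
For Lebesgue-almost every $Q^0$,
\[
\liminf_{k\to\infty}\|Q^k-Q^*\|\ge\frac{c\e N^2}{\beta^2},\qquad
\limsup_{k\to\infty}\Big(\Big|\mathrm{err}_k-\frac12\Big|+\frac{|J_k|}{J^*}\Big)\le\frac{C\beta}{\e N^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:fourier}. We again add three comments.

First, for fixed $\e$ and $\tau=0$, condition \eqref{eq:zhu} is necessary up to a constant factor along an entire refinement sequence. At fixed $\beta$, the approximation error tends to zero while the learned policy loses all its advantage over a coin flip. Since $b=0$, this holds for the PhiBE iteration at every $\Delta t$.

Second, larger constant steps do not help, since they amplify the action-independent mode $\cos Nx$. The exceptional null set is not empty: by symmetry, it contains $Q^0=0$.

Third, the data and features are adequate for ordinary Q-learning. Consider the update
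\begin{equation}\label{eq:ordinary}
Q_a\leftarrow Q_a+\alpha\Pi_a\big(\Delta t\,r_a+e^{-\beta\Delta t}P_{\Delta t}\max_{a'}Q_{a'}-Q_a\big),\qquad0<\alpha\le1,
\end{equation}
where $P_{\Delta t}$ is the transition operator. On \eqref{eq:example}, it achieves $\mathrm{err}_k\to0$ for every even $N\ge2$, all $\beta,\Delta t>0$, and every initialization. We verify this at the end of Appendix~\ref{app:fourier}.

\section{Conclusion}

For the problem class and product features studied here, the discount requirement of PhiBE-Q-learning can be lowered from order $n^{2/d}$ to order $n^{1/d}$, and no choice of features lowers it further. At a fixed discount rate, therefore, no refinement sequence converges on the whole class. Splines attain the best order, whereas Fourier features can require the original one.

We have not determined whether the lower bound for all feature spaces survives uniform bounds on higher derivatives of the coefficients. Our upper bound also leaves out action-dependent covariance, including the covariance that PhiBE introduces when $\Delta t>0$ and $b\ne0$. Both extensions remain open.

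\appendix

\section{Proof of Lemma~\ref{lem:spline}}\label{app:spline}

Write $\kappa$ for a grid cell and $\tilde\kappa$ for the union of the cells within distance $Ch$ of it. We use the inverse inequalities for polynomials on a cell, which give in particular
\begin{equation}\label{eq:inverse}
h^d\sum_\kappa\|\phi\|_{L^\infty(\tilde\kappa)}^2\le C\|\phi\|^2,\qquad\phi\in S_h.
\end{equation}
We also use the standard spline quasi-interpolant $I_h$ \citep{schumaker07}. It is a linear projection onto $S_h$ satisfying
\[
\|I_hg\|_{L^\infty(\kappa)}\le C\|g\|_{L^\infty(\tilde\kappa)},\qquad\|\nabla^j(g-I_hg)\|\le Ch^{2-j}\|\nabla^2g\|\quad(j=1,2).
\]
For Lipschitz $W$, put $\cN(W)^2=h^{-d}\sum_\kappa(\int_\kappa|\nabla W|)^2$.

\emph{Step 1: an inverse inequality for differences of maxima.}
We claim that
\begin{equation}\label{eq:maxinverse}
\cN(V_Q-V_{Q'})\le Ch^{-1}\|Q-Q'\| .
\end{equation}
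First let $\tau>0$. Put $E=Q-Q'$ and $P=Q'+tE$, and let $p_a$ be the softmax weights of $P$. Then $V_Q-V_{Q'}=\int_0^1\sum_ap_aE_a\,dt$.

Let $\sigma$ be the logistic function. For $a'\ne a$, we have $p_ap_{a'}\le\sigma'((P_a-P_{a'})/\tau)$. Therefore
\[
|\partial_ip_a|=\Big|\sum_{a'\ne a}p_ap_{a'}\frac{\partial_i(P_a-P_{a'})}\tau\Big|
\le\sum_{a'\ne a}\Big|\partial_i\Big[\sigma\Big(\frac{P_a-P_{a'}}\tau\Big)\Big]\Big| .
\]
On a segment of $\kappa$ in direction $i$, the cubic $P_a-P_{a'}$ has at most three monotone pieces. Since $0<\sigma<1$, it follows that $\int_\kappa|\partial_ip_a|\le3Kh^{d-1}$. The product rule gives
\[
\int_\kappa|\nabla(V_Q-V_{Q'})|\le Ch^{d-1}\sum_a\|E_a\|_{L^\infty(\kappa)} .
\]
The constant does not depend on $\tau$, so lower semicontinuity of total variation extends the bound to $\tau=0$. Squaring and using \eqref{eq:inverse} proves \eqref{eq:maxinverse}.

\emph{Step 2: proof of \eqref{eq:onepower}.}
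Let $W$ be Lipschitz, $z=(A_a-A_0)W$ and $w=\mu_a/\min\mu_a$. Then $1\le w\le C$ and $|\nabla w|\le C\ell$. Put $\rho=wz-I_h(wz)$. Subtracting a constant from $w$ does not change $\rho$. Subtracting the value of $w$ at a point of $\kappa$ shows that
\[
|\rho|+h|\nabla\rho|\le C\ell h\|z\|_{L^\infty(\tilde\kappa)}\qquad\text{on }\kappa .
\]
Test the definition of $A_a$ with $z$, and that of $A_0$ with $I_h(wz)$. This gives
\[
\int wz^2=\int wz\,b_a\cdot\nabla W-\int\nabla\rho\cdot\nabla W-\int\rho\,A_0W .
\]
By Cauchy--Schwarz over the cells and \eqref{eq:inverse}, the first two terms are bounded by $C(B+\ell)\cN(W)\|z\|$. The same argument gives $\|A_0W\|\le Ch^{-1}\cN(W)$. Since $\|\rho\|\le C\ell h\|z\|$, the third term is at most $C\ell\cN(W)\|z\|$. Thus $\|z\|\le C(B+\ell)\cN(W)$, and \eqref{eq:maxinverse} proves \eqref{eq:onepower}.

\emph{Step 3: proof of \eqref{eq:ritz}.}
For $\psi\in S_h$, the function $A_0\psi$ has mean zero, so we can solve $\Delta g=A_0\psi$. Then $\nabla\psi$ is the orthogonal projection of $\nabla g$ onto $\nabla S_h$. Hence
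\[
\|\nabla(\psi-I_hg)\|\le\|\nabla(g-I_hg)\|\le Ch\|\nabla^2g\| .
\]
The inverse inequality and $\|\nabla^2I_hg\|\le C\|\nabla^2g\|$ now give $\|\Delta\psi\|\le C\|\nabla^2g\|=C\|A_0\psi\|$.

Given $\phi\in S_h$, take $\psi=(\beta-A_0)^{-1}\phi$, so that $\|A_0\psi\|\le\|\phi\|$. Then
\[
\langle(\beta-A_0)^{-1}A_0W,\phi\rangle=\langle W,\Delta\psi\rangle\le C_1\|W\|\|\phi\| .
\]
This proves \eqref{eq:ritz}. \qed

\section{Proof of Proposition~\ref{prop:spline}}\label{app:examples}

All functions below depend only on $y=s_1/h$, and all drifts point along the first axis. Let $\mathsf B$ be the centered cubic B-spline and $\Pi$ the unweighted projection onto $S_h$. This projection preserves dependence on $y$ alone and commutes with $y\mapsto y+1$. Derivatives under $\Pi$ are taken weakly.

\emph{Part 1.}
Let $u=\sum_{j\in\mathbb Z}(-1)^j\mathsf B(y-j)$. Then $u(y+1)=-u(y)$, and $u'=-4y(1-y)$ on $[0,1]$. Take $r=0$, $b_1=-b_2=-B\sin\pi y$, and zero drift for the other actions.

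For $Q=t(u,-u,0,\dots,0)$ with $t>0$, the function $V_Q=t|u|$ has period $1$. Hence $A_0V_Q$ is a spline of period $1$ and mean zero, so it vanishes. Similarly, $\Pi(b_1\partial_{s_1}|u|)$ changes sign under the unit shift, so it equals $\lambda u$. Here
\[
\lambda=\frac Bh\cdot\frac{\int_0^1\sin(\pi y)|u||u'|\,dy}{\int_0^1u^2\,dy}.
\]
Thus $\cR(Q)=(\lambda-\beta)Q$. For $\beta<\lambda$, the iterates $Q^k=\prod_{j<k}(1+\alpha_j(\lambda-\beta))\,Q^0$ starting on this ray diverge.

\emph{Part 2.}
The splines of period $3$ have the orthogonal complex basis $1,Z,\bar Z$, where $Z=\sum_je^{2\pi ij/3}\mathsf B(y-j)$. We have $Z(y+1)=e^{2\pi i/3}Z(y)$ and
\[
e^{-i\pi/3}Z(\tfrac12+t)=\tfrac7{16}-\tfrac34t^2+\tfrac{i\sqrt3}8(5t-4t^3),\qquad|t|\le\tfrac12 .
\]
The argument of the right side increases strictly from $-\pi/3$ to $\pi/3$. So $Z$ is injective on $\R/3\mathbb Z$.

Let $f$ be a real spline of period $3$, and put $\chi=1_{\{f>0\}}$. Define an operator on these splines by $XD=\Pi W'$, where $W=M+\chi D$ and $M$ is the mean-zero spline with $\Pi W''=0$.

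Choose $\lambda_1\in\mathbb C$ so that $v=\bar Z'-\lambda_1\bar Z''$ satisfies $\int Zv=0$. By shift symmetry, $\int v=\int\bar Zv=0$ as well. For $D=Z$, it follows that
\[
\int(XZ)\bar Z=-\int W\bar Z'=-\int Wv=-\int\chi Zv .
\]
Since $\int X1=0$, we obtain
\[
\operatorname{tr}X=-\frac{\int\chi g}{\int|Z|^2},\qquad g=(|Z|^2)'-2\re(\lambda_1Z\bar Z'').
\]
On each cell, $g$ is a polynomial of degree exactly five. If $\operatorname{tr}X$ vanished for every $f$, the image of $g\,dy$ under $Z$ would vanish on every half-plane. Its Fourier transform would then be zero, and injectivity of $Z$ would force $g=0$. Thus, for some $f$, the operator $X$ has an eigenvalue $\lambda_0$ with $\re\lambda_0\ne0$. This $f$ is nonconstant because $\int g=0$, so it has finitely many zeros per period. Neither $f$ nor $\lambda_0$ depends on $h$ or $B$.

Put $\varsigma=\sgn\re\lambda_0$. Take $b_2=\varsigma B$ and all other drifts zero. Choose a smooth reward that makes $\bar Q=(0,f,-1,\dots,-1)$ a Galerkin solution. The number $\varsigma B\lambda/h-\beta$ is an eigenvalue of $\cR'(\bar Q)$ whenever the system
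\[
\Pi(M+\chi D)''=\varsigma Bh\lambda M,\qquad\Pi(M+\chi D)'=\lambda D
\]
has a nonzero solution of period $3$ with $\int M=0$. At $Bh=0$, its determinant is a nonzero multiple of $\det(X-\lambda)$. By Rouch\'e's theorem, for small $Bh$ there is a root with $\varsigma\re\lambda\ge|\re\lambda_0|/2$. This gives instability for $\beta<|\re\lambda_0|B/(2h)$. \qed

\section{Proof of Theorem~\ref{thm:fourier}}\label{app:fourier}

In this appendix, all constants are absolute. Integrals without limits are averages over $x\in[0,2\pi]$, and functions on the circle are differentiated in $x$. Write $Q_\pm=M\pm U/\beta$. Then $V_Q=M+H(U)/\beta$, where
\[
H(y)=|y|\quad(\tau=0),\qquad H(y)=\beta\tau\log\Big(2\cosh\frac y{\beta\tau}\Big)\quad(\tau>0).
\]
The function $H$ is even, convex and $1$-Lipschitz, and $H'(1/4)\ge\tanh(1/4)$. The function $Q^*$ has $U=\cos x$.

\emph{Step 1: reduction to one complex variable.}
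Let $q\in(0,1)$ solve $q+q^{-1}=2/\e$, so that $\e/2\le q\le1/15$. Put $e_j=e^{ijx}$. The Fourier coefficients $y_j$ of $e_{N+1}-\Pi_+e_{N+1}$ satisfy
\[
y_j=\tfrac\e2(y_{j-1}+y_{j+1})\quad(|j|\le N),\qquad y_{N+1}=1,\qquad y_{-N-1}=0 .
\]
Thus $y_j=q^{N+1-j}(1-q^{2(N+1+j)})/(1-q^{4N+4})$. For $\Pi_-$, the coefficients are $(-1)^{N+1-j}y_j$. Hence $\frac12(\Pi_+-\Pi_-)e_{N+1}=-q\Psi$, where
\[
\Psi=e^{iNx}\Theta,\qquad\Theta=\sum_{j=0}^Nq^{2j}\,\frac{1-q^{4N+2-4j}}{1-q^{4N+4}}\,e^{-2ijx}.
\]
Summing geometric series gives
\begin{equation}\label{eq:theta}
0.9\le|\Theta|\le1.1,\qquad|\Theta'|\le C,\qquad(1-q^2e^{-2ix})\Theta=1+O(q^{2N}).
\end{equation}

In \eqref{eq:weak}, the test function $\mu_\pm\phi$ has degree at most $N+1$. Also, $A_+$ and $A_-$ agree on $S$. So only the frequencies $\pm(N+1)$ contribute to $A_+-A_-$. With $\Lambda=8\pi^2q(N+1)^2$, we get
\[
\tfrac12(A_+-A_-)W=\Lambda\re\Big(\Psi\int We_{-N-1}\Big)\qquad\text{for real }W.
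\]
Write $U^k=\cos x+\re(z_k\Psi)+u_k$, where $z_k\in\mathbb C$ and $u_k$ lies in a fixed complement of $\{\re(z\Psi):z\in\mathbb C\}$ in $S$. The $U$-component of \eqref{eq:iter} becomes exactly
\begin{equation}\label{eq:z}
z_{k+1}=(1-\alpha_k\beta)z_k+\alpha_k\Lambda F(z_k,u_k),\qquad u_{k+1}=(1-\alpha_k\beta)u_k,
\end{equation}
where
\[
F(z,u)=\int H\big(\cos x+\re(z\Psi)+u\big)e_{-N-1}.
\]
This function is $1.1$-Lipschitz in $z$, and $1$-Lipschitz in $u$ for the supremum norm. For small $c$ and large $N_0$, we have $\alpha_k\beta\le1/2$ and $1.1\alpha_k\Lambda<1/2$. Therefore $u_k\to0$, and each map $z_k\mapsto z_{k+1}$ is injective.

\emph{Step 2: the feedback points outward.}
We claim that for large even $N$,
\begin{equation}\label{eq:radial}
\re\big(\bar zF(z,0)\big)\ge c_1m(z),\qquad m(z):=|z|\min\{|z|,1\}.
\end{equation}
Put $Y=\re(z\Psi)$ and $\xi(t,y)=\frac12[H(y+t)-H(y-t)]$. The function $\xi$ is symmetric and odd in each variable. It satisfies $ty\,\xi\ge0$ and $|\xi|\le\min\{|t|,|y|\}$. Since $N$ is even, $Y$ has period $\pi$. Shifting $x$ by $\pi$ gives
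\[
F(z,0)=\int\xi(\cos x,Y)e_{-N-1}.
\]
In particular, $F(0,0)=0$ and $|F(z,0)|\le1$.

By \eqref{eq:theta}, $e_{N+1}=(e^{ix}-q^2e^{-ix})\Psi+O(q^{2N})$ and $Y'=-N\im(z\Psi)+O(|z|)$. Consequently
\[
\re(ze_{N+1})=(1-q^2)Y\cos x+\frac{1+q^2}NY'\sin x+O(|z|/N).
\]
We integrate these three terms against $\xi(\cos x,Y)$. The last contributes $O(m(z)/N)$.

For the middle term, let $\Xi(t,y)=\int_0^y\xi(t,y')\,dy'$. Integration by parts gives
\[
\int\xi(\cos x,Y)Y'\sin x=\int\partial_t\Xi(\cos x,Y)\sin^2x-\int\Xi(\cos x,Y)\cos x .
\]
The last integral is $O(m(z))$. Moreover,
\[
\partial_t\Xi(t,y)=\tfrac12[H(t+y)+H(t-y)]-H(t).
\]
This lies in $[0,|y|]$ and is nondecreasing in $|y|$. Its integral over $t\in\R$ is $y^2$, because $H''$ has mass $2$. Bounding $|Y|$ by $1.1|z|$ shows that the first integral on the right is $O(|z|)$. Substituting $t=\cos x$ shows that it is also $O(|z|^2)$. The middle term therefore contributes $O(m(z)/N)$.

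For the first term, the integrand is nonnegative. If $t\ge1/2$, then $\partial_y\xi=\frac12[H'(t+y)+H'(t-y)]$ is nonnegative, and it is at least $\tanh(1/4)$ for $|y|\le1/4$. Hence $|\xi(t,y)|\ge c\min\{|y|,1\}$ for $|t|\ge1/2$. The first term thus contributes at least
\[
c\min\{1,|z|^{-1}\}\int Y^21_{\{|\cos x|\ge1/2\}} .
\]
Now $2Y^2=|z|^2|\Theta|^2+\re(z^2\Theta^2e^{2iNx})$. On each arc of $\{|\cos x|\ge1/2\}$, integration by parts bounds the integral of the oscillatory term by $C|z|^2/N$. So the last displayed integral is at least $c|z|^2$ for large $N$. This proves \eqref{eq:radial}, and also $\|Y\|\ge c|z|$.

\emph{Step 3: multiple solutions and escape from zero.}
Put $R=c_1\Lambda/\beta$, which is at least $4\pi^2c_1\e N^2/\beta$. If the constant $c$ in the theorem is small, then $R\ge2$.

For real $z$, the function $Y$ is even, so $F(z,0)$ is real. By \eqref{eq:radial} and $|F(z,0)|\le1$, the equation $\beta z=\Lambda F(z,0)$ has a positive root, a negative root and the root $0$. For each, the equation for $M$ is linear with invertible operator $\beta-A_0$. This gives three Galerkin solutions.

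Let $\rho_k=|z_k|$ and $\delta_k=\Lambda\|u_k\|_\infty/\beta\to0$. By \eqref{eq:z} and \eqref{eq:radial},
\[
\rho_{k+1}\ge\rho_k+\alpha_k\beta\big(R\min\{\rho_k,1\}-\rho_k-\delta_k\big).
\]
The right side is nondecreasing in $\rho_k$. For $0<\eta<1$, we have $R\min\{\rho,1\}-\rho\ge\eta$ on $[\eta,R-\eta]$. Thus, for all large $k$,
\[
\rho_k\ge\eta\quad\Longrightarrow\quad\rho_{k+1}\ge\min\{\rho_k,R-\eta\}+\alpha_k\beta\eta/2 .
\]
Since $\sum_k\alpha_k=\infty$ and $\eta$ is arbitrary, either $z_k\to0$ or $\liminf|z_k|\ge R$.

We show that the first case occurs only on a null set. The function $H'$ is continuous away from $0$, and $\cos x\ne0$ almost everywhere. By dominated convergence, there is a real-linear map $L$ with
\[
F(z,u)-F(z',u)=L(z-z')+o(|z-z'|)\qquad\text{as }(z,z',u)\to0 .
\]
By \eqref{eq:radial}, $\re(\bar z\,Lz)\ge c_1|z|^2$. Fix $u_0$, and suppose that two trajectories $z_k,z_k'$ both tend to $0$. For large $k$,
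\[
|z_{k+1}-z'_{k+1}|\ge\big(1+\alpha_k\beta(R/2-1)\big)|z_k-z_k'|\ge|z_k-z'_k| .
\]
They must therefore coincide eventually, and injectivity gives $z_0=z_0'$. By Fubini's theorem, $\liminf|z_k|\ge R$ for almost every $Q^0$.

\emph{Step 4: the error and the policy.}
Let $Y_k=\re(z_k\Psi)$. The first bound of the theorem follows from $\|Q^k-Q^*\|\ge\|Y_k+u_k\|/\beta$ and $\|Y_k\|\ge c|z_k|$.

For large $k$, we have $|U^k-Y_k|\le2$. By \eqref{eq:theta}, $Y_k=|z_k||\Theta|\cos\varphi_k$ with $\varphi_k'=N+O(1)$. Hence $\sgn U^k=\sgn Y_k$ outside a set of measure at most $C/|z_k|$. The function $\sgn Y_k$ has period $\pi$, so it is orthogonal to both $\cos x$ and $\sgn\cos x$. Since the uniform law is stationary,
\[
J_k=\frac1\beta\int\sgn(U^k)\cos x,\qquad\mathrm{err}_k=\frac12-\frac12\int\sgn(U^k)\sgn(\cos x).
\]
Both integrals are $O(1/|z_k|)$, which proves the second bound. \qed

\paragraph{Ordinary Q-learning.}
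For \eqref{eq:ordinary}, write $Q_\pm=M\pm\Delta t\,U$ and take $H=|\cdot|$. The calculation in Step~1 gives \eqref{eq:z}, with $\beta$ replaced by $1$ and $\Lambda$ replaced by $-2q\,e^{-(\beta+4\pi^2(N+1)^2)\Delta t}$. For even $N$ we have $F(0,0)=0$, so
\[
|z_{k+1}|\le(1-\alpha+2.2q\alpha)|z_k|+2q\alpha\|u_k\|_\infty .
\]
Since $q\le1/15$ and $u_k\to0$, it follows that $U^k\to\cos x$ uniformly. Hence $\mathrm{err}_k\to0$.

\end{document}
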